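# Best Policy Identification in Contextual Linear Bandits: Finite-Confidence Optimality and the Exact Price of Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning an antenna tilt controller can be cast as Best Policy Identification (BPI) in a contextual linear bandit: the learner must return, with probability $1-\delta$, an $\varepsilon$-optimal arm for every context. Vannella, Proutiere, Jedra and Jeong bounded the sample complexity of this task for finitely many contexts, in the limit $\delta\to0$, and up to an unspecified constant. We prove bounds that hold at every confidence level, for finite or continuous contexts with an unknown distribution. Their leading term is exactly the information-theoretic limit $T^\star\log(1/\delta)$, and no term involves the number of contexts. In active learning in dimension $d$, the main remainder has order $T^\star d^{1/3}\log^{2/3}(1/\delta)$, and we show that this is optimal up to a logarithmic factor. We also determine the best leading constant attainable in polynomial time. For $\varepsilon>0$, it is exactly $4$ in active learning unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and it is $1$ in passive learning.

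## I. Introduction

The tilt of an antenna determines how a cell balances coverage against capacity. A tilt controller maps network indicators to a tilt update, and each trial made to learn it disturbs the network. An operator therefore wants to know how many trials suffice to certify a controller at a prescribed risk.

Vannella, Proutiere, Jedra and Jeong [1] modeled this question as BPI in Contextual Linear Multi-Armed Bandits (CL-MAB). They considered active learning, where the learner selects the arms, and passive learning, where a logging policy does. Their main results (Theorems 3 and 4 of [1]) bound $\limsup_{\delta\to0}\mathbb E_\theta[\tau]/\log(1/\delta)$ by a universal constant times a tractable proxy for the characteristic time $T^\star$. These results give no bound at a fixed $\delta$, and the proxy can exceed $T^\star$ by an arbitrary factor. Their analysis also waits for every context to be observed many times, so continuous indicators must be discretized.

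We remove these limitations. Let $L=\lceil\log(1/\delta)\rceil$, let $K$ be the number of arms, and set
$$\nu=\min\{K,2d\},\qquad H=d\,(T^\star+d\kappa)\log\big(2(T^\star+\kappa)L\big). \tag{1}$$
Here $\kappa$ is a coverage coefficient defined in Section III. Our main result, Theorem 4, gives an $(\varepsilon,\delta)$-PAC active algorithm such that, for every $\delta$,
$$\mathbb E_\theta[\tau]\le c\,T^\star L+C\Big(H^{1/3}(T^\star L)^{2/3}+\nu H\Big). \tag{2}$$
The constant $C$ is universal. The algorithm knows neither the context distribution nor any bound on $\theta$. It achieves $c=1$ when it plans by exhaustive search, and $c=4$ in polynomial time.

Three lower bounds complement (2).

- Every PAC algorithm needs $T^\star L-C\sqrt{HT^\star L}$ samples on every instance (Theorem 1).
- The term $H^{1/3}(T^\star L)^{2/3}$ is necessary in the worst case, jointly in $d$ and $L$, up to the cube root of a logarithm (Theorem 2).
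- No polynomial-time algorithm satisfies (2) with $c<4$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 3).

In passive learning we obtain the leading constant $1$ in polynomial time, with a square-root remainder (Theorem 5).

## II. Previous Work

### A. Contextual Linear Bandits

The algorithms of [1] extend Track-and-Stop [2] and its linear version [3]. Selecting a good arm in each context is also studied as ranking and selection with covariates [4]. Another line of work measures a policy by its reward averaged over contexts. There, Zanette et al. [5] give minimax guarantees, Li et al. [6] give instance-dependent bounds up to logarithmic factors, and Brunskill et al. [7] let the learner choose the contexts. The bounds in [5]–[7] concern a different objective and do not give the exact leading constant. Wagenmaker and Jamieson [8] collect covariates online in linear MDPs, a task related to our tracking step.

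### B. Pure Exploration with Several Correct Answers

For $\varepsilon>0$, several policies may be correct. The form of the characteristic time in such problems is due to Degenne and Koolen [9] and Garivier and Kaufmann [10]. Jourdan and Degenne [11] attain it in linear bandits without contexts, and show that certifying the empirically best arm is suboptimal. Poiani et al. [12] treat compact finite-dimensional answer sets, and Degenne and Serré [13] identify the first-order constant in very general models with one correct answer. These optimality results concern the limit $\delta\to0$ with finitely many arms.

The closest finite-confidence analysis is that of (Sticky) Track-and-Stop by Poiani et al. [14]. It has no contexts and assumes bounded means. For Track-and-Stop, its remainder has order $L^{3/4}$ up to logarithms and grows polynomially with the number of arms. Al Marjani and Proutiere [15] suggested, for MDPs, that BPI involves a trade-off between samples and computation.

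Thus the definition of $T^\star$, and its asymptotic attainability in finite bandit models, are not new. Our contributions are the finite-confidence bounds for arbitrary context distributions, the optimal order of their remainder, and the threshold $4$. We use several standard tools: the method of mixtures [16], exponential potentials for online allocation [17] in their matrix form [18], and soft covering [19]. Estimating first and then committing to an allocation is familiar from batched best-arm identification [20].

## III. Problem Setting

### A. Best Policy Identification

The context space $\mathcal X$ is a Borel subset of a Euclidean space, and the arms are $1,\dots,K$. The features $\phi_{x,a}\in\mathbb R^d$ are known, bounded and Borel in $x$. In round $t$, the learner sees a context $x_t$, drawn independently from an unknown distribution $p$. It selects $a_t$ and observes $r_t=\theta^\top\phi_t+\xi_t$, where $\phi_t=\phi_{x_t,a_t}$ and the $\xi_t$ are independent $\mathcal N(0,1)$ variables. The parameter $\theta\in\mathbb R^d$ is unknown.

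Write $\gamma^x_{a,b}=\phi_{x,a}-\phi_{x,b}$, and exclude the trivial case where all these vectors vanish. For $\varepsilon\ge0$, arm $a$ is *$\varepsilon$-optimal* in context $x$ if $\theta^\top\gamma^x_{a,b}+\varepsilon\ge0$ for all $b$. An algorithm consists of Borel, possibly randomized, rules for sampling, for stopping at a time $\tau$, and for recommending a policy $\hat a$.

**Definition 1.** An algorithm is $(\varepsilon,\delta)$-PAC if, for every $\theta$,
$$\mathbb P_\theta\big(\tau<\infty\text{ and }\hat a(x)\text{ is not $\varepsilon$-optimal for some }x\in\mathcal X\big)\le\delta .$$

The error event is analytic jointly in $\theta$ and the observations, so its probability is well defined. Our lower bounds do not assume almost sure stopping. Our algorithms stop almost surely whenever $T^\star<\infty$, which is always the case for $\varepsilon>0$.

An *allocation* $\alpha$ is a Borel map from contexts to distributions over arms. Its design matrix is $A(\alpha)=\mathbb E_{x\sim p}\sum_a\alpha_{x,a}\phi_{x,a}\phi_{x,a}^\top$.

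*(i) Active learning.* We assume that some $A(\alpha)$ is positive definite. We fix a reference allocation $\alpha^0$ such that
$$\phi_{x,a}\phi_{x,a}^\top\preceq\nu\sum_b\alpha^0_{x,b}\phi_{x,b}\phi_{x,b}^\top\qquad\text{for all }x,a .$$
If $K\le2d$, we take the uniform allocation. Otherwise we take, in each context, a 2-approximate G-optimal design, which exists by the Kiefer–Wolfowitz theorem [21] and is computable in polynomial time [22]. Neither choice requires $p$. With $\Sigma=A(\alpha^0)$, we have $A(\alpha)\preceq\nu\Sigma$ for every $\alpha$, so $\Sigma\succ0$.

*(ii) Passive learning.* Arms are drawn from a fixed allocation, which the learner need not know. In this setting we call it $\alpha^0$, and again put $\Sigma=A(\alpha^0)$. As in [1], $\theta$ lies in a known subspace $U$ of the range of $\Sigma$. After projecting the features on $U$, we may assume that $U=\mathbb R^d$ and $\Sigma\succ0$.

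In both settings, the coverage coefficient is
$$\kappa=\sup_{x,a}\|\phi_{x,a}\|^2_{\Sigma^{-1}},\qquad\text{where }\|v\|_G^2=v^\top Gv.$$
It is invariant under changes of basis, and $d\le\kappa\le\sup_{x,a}\|\phi_{x,a}\|^2/\lambda_{\min}(\Sigma)$.

**Notations.** The letter $C$ and the symbols $\lesssim$, $\asymp$ and $O(\cdot)$ refer to universal constants. We write $A_n=\sum_{t\le n}\phi_t\phi_t^\top$ and
$$\ell_n=3\log(2nL),\qquad s_n=1+\sqrt d+\sqrt{2\ell_n},\qquad \rho_n=\sqrt{2L}+s_n,\qquad \omega_n=d\sqrt{\kappa\ell_n/n}.$$
Given contexts $x_1,\dots,x_n$, let $\mathcal M_n$ be the set of matrices $\frac1n\sum_{t,a}\alpha_{t,a}\phi_{x_t,a}\phi_{x_t,a}^\top$, where each $\alpha_t$ is a distribution over arms. This set is convex and compact, and it contains $A_n/n$. For $W\succeq0$, define
$$h(W)=\mathbb E_{x\sim p}\max_a\|\phi_{x,a}\|_W^2,\qquad \hat h_n(W)=\frac1n\sum_{t\le n}\max_a\|\phi_{x_t,a}\|^2_W .$$
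Thus $h(W)=\max_\alpha\operatorname{tr}(WA(\alpha))$ and $\hat h_n(W)=\max_{M\in\mathcal M_n}\operatorname{tr}(WM)$.

### B. Remote Electrical Tilt Optimization

In the application of [1], a context is a vector $x\in\{1\}\times[0,1]^2$. There are three tilt updates, and $\phi_{x,a}=x\otimes e_a$. In active learning, $d=9$, $\nu=3$ and $\kappa=3\sup_x x^\top(\mathbb E[xx^\top])^{-1}x$. Our sample complexity bounds apply directly to these continuous contexts.

## IV. Sample Complexity Lower Bounds

Let $A\succ0$ and $r\ge0$. We say that arm $a$ is *$r$-certified* in context $x$ at $(\theta,A)$ if
$$r\|\gamma^x_{a,b}\|_{A^{-1}}\le\theta^\top\gamma^x_{a,b}+\varepsilon\qquad\text{for all }b. \tag{3}$$
Equivalently, $a$ is $\varepsilon$-optimal in $x$ for every parameter $\mu$ with $\|\mu-\theta\|_A\le r$.

Let $R(\theta,A)$ be the largest $r$ for which every context has an $r$-certified arm. Let $R_g(\theta,A)$ be the same quantity when that arm must be the greedy arm $a^\star_\theta(x)$, the first maximizer of $\theta^\top\phi_{x,a}$. Both are set to zero for singular $A$. They are nondecreasing in $A$, and their squares are homogeneous of degree one in $A$.

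The characteristic time is defined by
$$\frac1{T^\star}=\sup_\alpha\tfrac12R(\theta,A(\alpha))^2\quad\text{(active)},\qquad\qquad\frac1{T^\star}=\tfrac12R(\theta,\Sigma)^2\quad\text{(passive)}.$$
By the formula for the distance to a half-space, $R(\theta,A)^2=\sup_\pi\inf_\mu\|\mu-\theta\|_A^2$, where $\mu$ ranges over the parameters for which the policy $\pi$ is incorrect. So $T^\star$ is the characteristic time of [9]–[11], with contextual allocations. We consider parameters with $T^\star<\infty$. For $\varepsilon>0$, the greedy arms give $T^\star\le8\kappa/\varepsilon^2$.

The following lemma replaces the usual continuity arguments by a bound that is uniform over all instances.

**Lemma 1.** *Let $A,B\succ0$.*

1. *$R_g(\theta,A)\le R(\theta,A)\le2R_g(\theta,A)$. If $\varepsilon=0$, then $R=R_g$.*
2. *If $\|\theta'-\theta\|_B\le s$, then $R(\theta',B)\ge R(\theta,B)-s$. If moreover $R(\theta,B)>0$, then*
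$$R(\theta',A)\ge\Big(1-\frac{10s}{R(\theta,B)}\Big)R(\theta,A).$$

No relation between $A$ and $B$ is assumed. Data collected under one design therefore estimate the value of every other design, with small relative error.

### A. Active and passive learning

**Theorem 1.** *In either setting, every $(\varepsilon,\delta)$-PAC algorithm, even one that knows $p$, satisfies*
$$\mathbb E_\theta[\tau]\ge T^\star L-C\sqrt{HT^\star L}.$$
*The same lower bound holds for $\tau$ with probability at least $1-L^{-3}$.*

An active learner must also find out which policy is cheapest to certify. Contexts that it spends on a different policy in the meantime cannot be recovered. This forces a larger remainder.

**Theorem 2.** *There are universal constants $C,c_0>0$ with the following property. Let $d\ge C$ be a multiple of $4$, and let $L\ge Cd\log^3(dL)$. There is a finite active model with $K=4$ and $\varepsilon>0$ such that, for every $(\varepsilon,\delta)$-PAC algorithm, some $\theta$ satisfies $H\asymp T^\star d\log(dL)$ and*
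$$\mathbb E_\theta[\tau]\ge T^\star L+c_0\,T^\star d^{1/3}L^{2/3}.$$

### B. Polynomial-time active learning

Consider finite models with rational data, and let $\sigma$ be the encoding length of the model. An algorithm is *polynomial-time* if it is a randomized Turing machine that executes its first $t$ rounds in time polynomial in $\sigma$, $L$, $t$ and the number of integer digits of the rewards. It reads rewards digit by digit.

**Theorem 3.** *Fix $c<4$ and $\iota>0$. Suppose that a polynomial-time active algorithm, possibly given $p$, is $(\varepsilon,\delta)$-PAC on all finite models and always satisfies*
$$\mathbb E_\theta[\tau]\le c\,T^\star L+\operatorname{poly}(\sigma,T^\star,\kappa)\,L^{1-\iota}.$$
*Then $\mathrm{NP}\subseteq\mathrm{BPP}$. Moreover, approximating $T^\star$ within any constant factor below $4$ is NP-hard.*

## V. Algorithms

The active algorithm runs in epochs indexed by $n=2,4,8,\dots$. Each epoch collects up to three fresh batches of samples.

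### A. Least-Squares Estimator

A batch has a covariate matrix $B=\sum_t\phi_t\phi_t^\top$. When $B\succ0$, its estimator is $\hat\theta=B^{-1}\sum_t\phi_tr_t$. Both sums run over that batch only.

**Lemma 2.** *Suppose that the length of a batch is fixed when it starts, and that its arms are chosen without using its rewards. Then, conditionally on the past and for every $y>0$,*
$$\mathbb P_\theta\big(B\succ0,\ \|\hat\theta-\theta\|_B>\sqrt d+\sqrt{2y}\big)\le e^{-y}.$$

### B. Stopping and decision rule

The *test of index $n$*, applied to a batch, stops if $R(\hat\theta,B)\ge\rho_n$. It then recommends, in each context, the first arm that is $\rho_n$-certified at $(\hat\theta,B)$.

**Lemma 3.** *Suppose that an algorithm stops only through these tests, and applies each of them at most once, to a batch as in Lemma 2 that is designated before it starts. Then the algorithm is $(\varepsilon,\delta)$-PAC.*

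### C. Sampling rule

*a) Exploration.* Epoch $n$ begins with $n$ rounds of $\alpha^0$. Let $A$ be their covariate matrix and $\hat\theta_0$ their estimator. Their contexts define $\mathcal M_n$ and $\hat h_n$. Set
$$\hat\kappa=n\sup_{x,a}\|\phi_{x,a}\|^2_{A^{-1}},\qquad\zeta=6d\sqrt{\hat\kappa\ell_n/n},$$
with $\zeta=\infty$ if $A$ is singular. Since $\sum_t\|\phi_t\|_{A^{-1}}^2=d$, we have $\hat\kappa\ge d$, and hence $\zeta\ge n^{-1/2}$. The next two procedures are called only when $\zeta\le1/10$.

*b) Planning.* A *$c$-planner* maps $\vartheta\in\mathbb R^d$ to a matrix $M=\mathrm{Plan}(\vartheta)\in\mathcal M_n$ such that
$$R(\vartheta,M)^2\ge\frac{1-\zeta}{c}\sup_{M'\in\mathcal M_n}R(\vartheta,M')^2 .$$

**Lemma 4.** *A search over finitely many matrices gives a $1$-planner. On finite models there is a polynomial-time $4$-planner, which is a $1$-planner when $\varepsilon=0$.*

*c) Tracking.* We track a matrix rather than per-context frequencies. For $M\in\mathcal M_n$ and $m>0$, the procedure $\mathrm{Track}(M,m)$ sets $V=mM+A$ and $\lambda=\zeta n/\hat\kappa$. It collects a batch of $N=\lceil(1+4\zeta)(m+n)\rceil$ rounds. Let $B^{(t)}$ be the covariate matrix of the first $t$ of them. In round $t$, it forms
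$$W_t=V^{-1/2}\exp\big(-\lambda V^{-1/2}B^{(t-1)}V^{-1/2}\big)V^{-1/2}$$
and selects an arm that maximizes $\|\phi_{x_t,a}\|^2_{W_t}$ within a factor $1-\zeta/2$. This choice does not use the rewards of the batch.

**Lemma 5.** *If $\hat h_n(W)\le(1+\zeta)h(W)$ for all $W\succeq0$, then, conditionally on the past, $B^{(N)}\succeq mM+A$ with probability at least $1-e^{-\ell_n}$.*

*d) The complete epoch.* Epoch $n$ has four steps. If it is abandoned or its test does not stop, epoch $2n$ begins.

1. **Explore.** Compute $A$, $\hat\theta_0$ and $\zeta$. Abandon the epoch if $\zeta>1/10$.
2. **Refine.** Let $M_0=\mathrm{Plan}(\hat\theta_0)$, and run $\mathrm{Track}(M_0,n)$ to obtain $(\hat\theta_1,B_1)$. Set $\eta=\max\{\zeta,\,20s_n/R(\hat\theta_1,B_1)\}$. Abandon the epoch if $\eta>1/10$.
3. **Budget.** Let $M_1=\mathrm{Plan}(\hat\theta_1)$ and
$$m=\frac{(\rho_n+s_n)^2}{(1-\eta)^2R(\hat\theta_1,M_1)^2}.$$
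Abandon the epoch if $\eta m>n$.
4. **Certify.** Run $\mathrm{Track}(M_1,m)$ to obtain $(\hat\theta_2,B_2)$, and apply the test of index $n$ to this batch.

In Step 3, $\eta m$ measures the cost of committing to an imperfect plan. The algorithm commits once that cost falls below the cost of further exploration.

### D. Passive learning algorithm

After each round $n$, the passive algorithm applies the test of index $n$ to all $n$ observations. On finite models this takes polynomial time, because (3) is checked separately in each context.

### E. Sample complexity guarantees

**Theorem 4 (main result).** *With a $c$-planner, $1\le c\le4$, the active algorithm is $(\varepsilon,\delta)$-PAC. For every context distribution, every $\delta\in(0,1)$ and every $\theta$ with $T^\star<\infty$,*
$$\mathbb E_\theta[\tau]\le c\,T^\star L+C\Big(H^{1/3}(T^\star L)^{2/3}+\nu H\Big).$$
*The same bound holds for $\tau$ with probability at least $1-L^{-3}$. One can always take $c=1$. On finite models the algorithm is polynomial-time with $c=4$, and with $c=1$ if $\varepsilon=0$.*

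**Theorem 5.** *The passive algorithm is $(\varepsilon,\delta)$-PAC and satisfies*
$$\mathbb E_\theta[\tau]\le T^\star L+C\big(\sqrt{HT^\star L}+H\big).$$
*The same bound holds for $\tau$ with probability at least $1-L^{-3}$.*

When $T^\star\ge d\kappa$, Theorem 4 reads $\mathbb E_\theta[\tau]\le T^\star\big(cL+\tilde O(d^{1/3}L^{2/3}+\nu d)\big)$, where $\tilde O$ hides the logarithm in (1). Theorem 2 matches the middle term.

Both algorithms depend on $\delta$ only through the integer $L$. For $c=1$, the Borel–Cantelli lemma therefore gives $\limsup_{\delta\to0}\tau/\log(1/\delta)\le T^\star$ almost surely. Thus both asymptotic guarantees of [1] hold with constant $1$ and with the true characteristic time.

**Remark 1 (the proxy of [1]).** For $\varepsilon>0$, the convex program used in the proof of [1, Theorem 3] certifies all strictly $\varepsilon$-optimal arms simultaneously. Its characteristic time is at least $T^\star$, and the ratio is unbounded. With one context, features $e_1,e_2$ and gap $\Delta<\varepsilon$, it equals $8/(\varepsilon-\Delta)^2$, whereas $T^\star=8/(\varepsilon+\Delta)^2$. The closed form also given in [1] omits comparisons between $\varepsilon$-optimal arms, and is a maximum over an empty set in this example. We therefore compare with the convex program.

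**Remark 2 (coverage).** Some additive dependence on $\kappa$ is necessary. Take $d=1$, with features $\pm1$ in a context of probability $1/\kappa$ and zero features otherwise. Then $T^\star\to0$ as $|\theta|\to\infty$. Yet $\theta$ and $-\theta$ are indistinguishable until the informative context appears, so $\mathbb E_\theta[\tau]\gtrsim\kappa$ for $\delta\le1/10$ and large $|\theta|$.

## VI. Proofs

We write $T=T^\star$. Three auxiliary lemmas are used throughout.

**Lemma 6.** *If $\omega_n\le1/6$, each of the following holds with probability at least $1-2e^{-\ell_n}$.*

1. *$|\hat h_n(W)-h(W)|\le3\omega_nh(W)$ for all $W\succeq0$.*
2. *When the arms are drawn from $\alpha^0$, $(1-3\omega_n)n\Sigma\preceq A_n\preceq(1+3\omega_n)n\Sigma$.*

**Lemma 7.** *Let $M\succeq0$. In active learning, if $\operatorname{tr}(WM)\le h(W)$ for all $W\succeq0$, then $R(\theta,M)^2\le2/T$. If $\operatorname{tr}(WM)\le\hat h_n(W)$ for all $W\succeq0$, then $M\preceq M'$ for some $M'\in\mathcal M_n$.*

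In the lower bounds, we let an algorithm continue with $\alpha^0$ after it stops, so that $A_n$ is always defined.

**Lemma 8.** *Let $n\ge\kappa$ and $\bar r_n=\sqrt{2\log(1/\delta)}-4\sqrt{d\ell_n}$. Every $(\varepsilon,\delta)$-PAC algorithm satisfies*
$$\mathbb P_\theta\big(\tau\le n,\ R(\theta,A_n+\Sigma)<\bar r_n\big)\le2e^{-\ell_n}.$$

### A. Proof of Lemma 1

Fix a context and drop it from the notation. Let $a^\star$ be the greedy arm for $\theta$, and let $\Delta_b=\theta^\top\gamma_{a^\star,b}\ge0$. If $a$ is $r$-certified at $(\theta,A)$, the triangle inequality through $\phi_a$ gives
$$r\|\gamma_{a^\star,b}\|_{A^{-1}}\le(\varepsilon-\Delta_a)+(\Delta_b-\Delta_a+\varepsilon)=\Delta_b+2\varepsilon-2\Delta_a .$$
The right side is at most $2(\Delta_b+\varepsilon)$, so $a^\star$ is $r/2$-certified. If $\Delta_a\ge\varepsilon/2$, the right side is at most $\Delta_b+\varepsilon$, so $a^\star$ is itself $r$-certified. This proves part 1. It also shows that an $r$-certified arm, when one exists, can be chosen with $\Delta_a\le\varepsilon/2$.

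For part 2, put $v=\theta'-\theta$. The first claim follows from $|v^\top\gamma|\le s\|\gamma\|_{B^{-1}}$. For the second, let $u=2s/R(\theta,B)$. Part 1 applied to $B$ gives $|v^\top\gamma_{a^\star,b}|\le u(\Delta_b+\varepsilon)$ for all $b$.

Take an arm $a$ that is $R(\theta,A)$-certified at $(\theta,A)$ and has $\Delta_a\le\varepsilon/2$. Then
$$|v^\top\gamma_{a,b}|\le u(\Delta_a+\Delta_b+2\varepsilon)\le5u(\Delta_b-\Delta_a+\varepsilon)=5u(\theta^\top\gamma_{a,b}+\varepsilon).$$
So each right side of (3) under $\theta'$ is at least $1-5u$ times its value under $\theta$. The claim follows. ∎

### B. Proofs of Lemmas 2–5

*Lemma 2.* Given the past and the contexts and arms of the batch, $B^{1/2}(\hat\theta-\theta)$ is a standard Gaussian vector. Its norm is a 1-Lipschitz function with mean at most $\sqrt d$. Gaussian concentration gives the claim. ∎

*Lemma 3.* The test of index $n$ can return an incorrect policy only if $\|\hat\theta-\theta\|_B>\rho_n\ge\sqrt d+\sqrt{2(L+\ell_n)}$. The error probability is therefore at most $\sum_{n\ge1}e^{-L-\ell_n}\le\delta\sum_{n\ge1}(2n)^{-3}\le\delta$. ∎

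*Lemma 4.* Let $\alpha_t$ be a distribution over arms. Round each coordinate of $(1-\zeta)\alpha_t$ up to a multiple of $1/\lceil K/\zeta\rceil$. The resulting mass is at most one, and we give the remainder to the first arm. Hence every $M'\in\mathcal M_n$ satisfies $(1-\zeta)M'\preceq M$ for some $M$ in a fixed finite subset of $\mathcal M_n$. Maximizing $R(\vartheta,\cdot)$ over this subset gives a 1-planner.

For the polynomial-time planner, if $R(\vartheta,A)=0$, then $R(\vartheta,\cdot)$ vanishes identically and any output is valid. Otherwise, put
$$M_\alpha=\frac{1-\zeta/2}{n}\sum_{t,a}\alpha_{t,a}\phi_{x_t,a}\phi_{x_t,a}^\top+\frac{\zeta}{2n}A\in\mathcal M_n,\qquad f(\alpha)=\max_\gamma\frac{\|\gamma\|^2_{M_\alpha^{-1}}}{(\vartheta^\top\gamma+\varepsilon)^2}.$$
The maximum is over the nonzero vectors $\gamma^x_{a^\star_\vartheta(x),b}$. The denominators are positive by Lemma 1, and $f(\alpha)=R_g(\vartheta,M_\alpha)^{-2}$ is convex in $\alpha$.

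Since $\hat\kappa\le n$, every feature satisfies $\phi\phi^\top\preceq A$, and so $\zeta A/(2n)\preceq M_\alpha\preceq A$. Thus $f$ varies by a factor of at most $2n/\zeta$, and it has subgradients with coordinates bounded by $2f/\zeta$. As $\zeta\ge n^{-1/2}$, projected subgradient descent minimizes $f$ within a factor $(1-\zeta/2)^{-1}$ in polynomial time. The output satisfies
$$R_g(\vartheta,M_\alpha)^2\ge(1-\zeta/2)^2\sup_{M'\in\mathcal M_n}R_g(\vartheta,M')^2 .$$
Part 1 of Lemma 1 concludes the proof. ∎

*Lemma 5.* By convexity, $V/(m+n)\in\mathcal M_n$. The hypothesis then gives
$$h(W)\ge(1-\zeta)\frac{\operatorname{tr}(WV)}{m+n}\qquad\text{for all }W\succeq0.$$
Let $\Psi_t=\operatorname{tr}\exp(-\lambda V^{-1/2}B^{(t)}V^{-1/2})$. Then $\Psi_0=d$ and $\Psi_{t-1}=\operatorname{tr}(W_tV)$.

The vector $\psi=V^{-1/2}\phi_t$ satisfies $\lambda\|\psi\|^2\le\zeta$, because $V\succeq A$. Therefore $e^{-\lambda\psi\psi^\top}\preceq I-\lambda(1-\zeta/2)\psi\psi^\top$. The Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ yields
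$$\Psi_t\le\Psi_{t-1}-\lambda(1-\zeta/2)\|\phi_t\|^2_{W_t}.$$
The conditional mean of $\|\phi_t\|^2_{W_t}$ is at least $(1-\zeta/2)h(W_t)$. It follows that
$$\mathbb E[\Psi_N]\le d\exp\Big(-\frac{\lambda(1-2\zeta)N}{m+n}\Big)\le de^{-\lambda(1+\zeta)},$$
where we used $(1-2\zeta)(1+4\zeta)\ge1+\zeta$ for $\zeta\le1/10$.

If $B^{(N)}\not\succeq V$, then $\Psi_N>e^{-\lambda}$. By Markov's inequality, this has probability at most $de^{-\lambda\zeta}=de^{-36d^2\ell_n}\le e^{-\ell_n}$. ∎

### C. Proofs of Lemmas 6–8

*Lemma 6.* Change basis so that $\Sigma=I$, and normalize $\operatorname{tr}W=1$. The function $g_W(x)=\max_a\|\phi_{x,a}\|_W^2$ takes values in $[0,\kappa]$ and has mean $h(W)\ge1$. It is $\kappa$-Lipschitz in $W$ for the Frobenius norm.

Take a $1/n$-net of the normalized matrices, of size at most $(3n)^{d^2}\le e^{d^2\ell_n}$. Let $z=\sqrt6\,\omega_n\le1$. At each point of the net, the multiplicative Chernoff bound gives
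$$\mathbb P\big(|\hat h_n(W)-h(W)|>zh(W)\big)\le2e^{-nz^2/(3\kappa)}=2e^{-2d^2\ell_n}.$$
Outside the union of these events, every normalized $W$ satisfies
$$|\hat h_n(W)-h(W)|\le zh(W)+3\kappa/n\le3\omega_nh(W),$$
because $\kappa/n\le\omega_n^2\le\omega_n/6$. This proves part 1. Part 2 follows by the same argument applied to $g_W(x,a)=\|\phi_{x,a}\|_W^2$, whose mean is $\operatorname{tr}W$. ∎

*Lemma 7.* The closure of the convex set $\{A(\alpha)-P:\alpha\text{ an allocation},\,P\succeq0\}$ has support function $h(W)$ for $W\succeq0$, and $+\infty$ at all other symmetric $W$. By separation, it contains $M$. So for every $u>0$ there is an $\alpha$ with $M\preceq A(\alpha)+u\Sigma=(1+u)A(\alpha')$, where $\alpha'=(\alpha+u\alpha^0)/(1+u)$. Hence $R(\theta,M)^2\le2(1+u)/T$, and we let $u\to0$.

The second claim follows by applying the same separation argument to $\{M'-P:M'\in\mathcal M_n,\,P\succeq0\}$, which is already closed. ∎

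*Lemma 8.* Write $r=\bar r_n$, which we may assume positive, and $y=\sqrt{d\ell_n}\ge1$. Let $F$ be the event in the statement. Put $V=A_n+\Sigma$ and $S=\sum_{t\le n}\phi_t(r_t-\theta^\top\phi_t)$.

Over the first $n$ rounds, the likelihood ratio of $\theta+v$ to $\theta$ is $\exp(v^\top S-\|v\|^2_{A_n}/2)$. Draw $v\sim\mathcal N(0,\Sigma^{-1})$. The posterior of $v$ is $\mathcal N(V^{-1}S,V^{-1})$, and the mixture has likelihood ratio
$$\mathcal L=\det(\Sigma^{-1}V)^{-1/2}\exp\big(\|S\|^2_{V^{-1}}/2\big).$$
Since $V\preceq(1+n\kappa)\Sigma$ and $\kappa\le n$, the log-determinant is at most $y^2$. Thus $\mathcal L\ge e^{-y^2/2}$. By Markov's inequality, the event $F'=\{\mathcal L\le e^{\ell_n}\}$ has $\mathbb P_\theta$-probability at least $1-e^{-\ell_n}$. On $F'$ we have $\|S\|_{V^{-1}}\le\sqrt3\,y$.

On $F$, some context $x$ has no $r$-certified arm at $(\theta,V)$. Hence some $\gamma=\gamma^x_{\hat a(x),b}$ satisfies $\theta^\top\gamma+\varepsilon<r\|\gamma\|_{V^{-1}}$, and necessarily $\gamma\neq0$. The recommendation is incorrect for $\theta+v$ whenever $v^\top\gamma\le-r\|\gamma\|_{V^{-1}}$. On $F\cap F'$, this has posterior probability at least
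$$\mathbb P\big(\mathcal N(0,1)\ge r+\sqrt3y\big)\ge\frac{e^{-(r+\sqrt3y+1)^2/2}}{\sqrt{2\pi}}\ge\frac{e^{-(r+3y)^2/2}}{\sqrt{2\pi}}.$$
The error probability under the mixture is at most $\delta=e^{-(r+4y)^2/2}$. Consequently,
$$\mathbb P_\theta(F\cap F')\le\sqrt{2\pi}\,e^{[y^2+(r+3y)^2-(r+4y)^2]/2}\le\sqrt{2\pi}\,e^{-3y^2}\le e^{-\ell_n}.$$
Adding the probability of the complement of $F'$ proves the lemma. ∎

### D. Proof of Theorem 1

Let $u=\sqrt{H/(TL)}$, and let $C_0$ be a large universal constant. If $u\ge1/(2C_0)$, the claim is trivial with $C=2C_0$. Otherwise, set $n=\lceil(1-C_0u)TL\rceil\asymp TL$. By (1), each of $\omega_n$, $\sqrt{d\ell_n/L}$, $1/L$ and $1/n$ is $O(u)$, with constants independent of $C_0$. In particular, $\omega_n\le1/6$ and $n\ge\kappa$.

In active learning, part 1 of Lemma 6 gives, with probability at least $1-2e^{-\ell_n}$,
$$\operatorname{tr}\big(W(A_n+\Sigma)\big)\le n\hat h_n(W)+h(W)\le(1+4\omega_n)n\,h(W)\qquad\text{for all }W\succeq0.$$
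By Lemma 7,
$$R(\theta,A_n+\Sigma)^2\le2(1+4\omega_n)n/T\le2L\big(1-C_0u+O(u)\big).$$
In passive learning, the same bound follows from part 2 of Lemma 6.

On the other hand, $\bar r_n>0$ and $\bar r_n^2\ge2L(1-O(u))$. For large $C_0$, Lemma 8 therefore gives $\mathbb P_\theta(\tau\le n)\le4e^{-\ell_n}=1/(2n^3L^3)$. This proves the bound in probability, and it implies $\mathbb E_\theta[\tau]\ge(n+1)\big(1-1/(2n^3)\big)\ge n$. ∎

### E. Proof of Theorem 2

*The model.* Write $d=4q$ and $D=2q$. Set $\varepsilon=D^{-1/2}$ and $u=(d/L)^{1/3}\le1/25$. Split the coordinates into two blocks, with bases $(e^j_i)_{i\le D}$ for $j=1,2$. For $y\in\{\pm1\}^q$, let $z^j(y)$ be the unit vector in block $j$ with coordinates $(1,\dots,1,y)/\sqrt D$. Let $Y$ be a list of $J=\lceil e^{q/16}\rceil$ points of $\{\pm1\}^q$, chosen below.

We describe each context by its set of features, repeating arms to reach $K=4$.

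- For each $i\le D$, the contexts $\{e^1_i\}$, $\{e^2_i\}$ and $\{e^1_i,e^2_i\}$ each have probability $1/(3D)$. We call the last type *free*.
- For $y,y'\in Y$, the context $\{\pm z^1(y),\pm z^2(y')\}$ has probability zero. By Definition 1, the policy must still be correct there.

All design matrices are diagonal, $\operatorname{tr}\Sigma=1$, and $\kappa\le3D$.

For $y_1,y_2\in\{\pm1\}^q$, consider $\theta=\varepsilon u\,(z^1(-y_1)+z^2(-y_2))$. With $\operatorname{dist}$ the Hamming distance, we have $\theta^\top z^j(y)=\varepsilon u\operatorname{dist}(y_j,y)/q$. Put
$$\mu_j=\frac{u\operatorname{dist}(y_j,Y)}q,\qquad T_0=\frac{12D}{\varepsilon^2},\qquad T_j=\frac{T_0}{(1+2\mu_j)^2}.$$

*The characteristic time.* Let $V\succ0$ be diagonal, with block traces $v_1$ and $v_2$. Consider the context indexed by the points of $Y$ nearest to $y_1$ and $y_2$. Compare an arm of block $j$ with its opposite. The right side of (3) is at most $\varepsilon(1+2\mu_j)$, and the squared norm on the left is at least $4D/v_j$, by the inequality between harmonic and arithmetic means. Hence
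$$R(\theta,V)^2\le\max_{j}\,3v_j/T_j . \tag{4}$$

Suppose that $\mu_2=0$. Every allocation has $v_j\le2/3$, so (4) gives $T\ge T_1$. Conversely, spend all free contexts on block 1. Recommend $z^1(y)$ in the contexts of the second kind, and a greedy arm elsewhere. The comparison of $z^1(y)$ with its opposite has squared norm $6D$ and right side at least $\varepsilon(1+2\mu_1)$. All other nontrivial comparisons have squared norm $9D/2$ and right side at least $\varepsilon(1-u)$. They do not bind, because $u\le1/25$. Thus $T=T_1\asymp d^2$ and $H\asymp Td\log(dL)$.

*Two indistinguishable priors.* Under $\Pi_1$, draw $y_1$ uniformly from the cube and, independently, $y_2$ uniformly from $Y$. Define $\Pi_2$ symmetrically. Under $\Pi_0$, both points are uniform on the cube. Let
$$n_0=\big\lfloor qD/(32\varepsilon^2u^2)\big\rfloor=\lfloor T_0uL/1536\rfloor.$$
In each of the first $n_0$ rounds, reveal independent rewards for both $e^1_i$ and $e^2_i$, where $i$ is the index of the context. The transcript of any algorithm is a randomized function of these enlarged data. Given the contexts, the two blocks are independent under each prior.

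Let $\mathcal L_y$ be the likelihood ratio of the block-2 rewards when $y_2=y$, relative to zero means. Under zero means, its second moment is $\exp(n_0\varepsilon^2u^2/D)\le e^{q/32}$. Draw the points of $Y$ independently and uniformly. By Cauchy–Schwarz, the expected $L^1$ distance between $J^{-1}\sum_{y\in Y}\mathcal L_y$ and the average of $\mathcal L_y$ over the cube is at most $\sqrt{e^{q/32}/J}\le e^{-q/64}$.

Fix a list $Y$ that achieves this bound. By symmetry, it also achieves it for block 1. Comparing each prior with $\Pi_0$, we see that the enlarged data under $\Pi_1$ and $\Pi_2$ are within total variation $e^{-q/64}$.

Let $E_j$ be the event that at least $n_0/8$ of the first $n_0$ rounds are free rounds spent on the block other than $j$. For large $d$, at least $n_0/4$ of these rounds are free with probability at least $0.99$, in which case $E_1\cup E_2$ holds. Therefore $\mathbb P_{\Pi_1}(E_1)+\mathbb P_{\Pi_2}(E_2)\ge0.9$, and we may assume that $\mathbb P_{\Pi_1}(E_1)\ge0.45$.

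By Hoeffding's inequality, $\Pi_1(\mu_1<u/4)\le Je^{-q/8}\le0.05$. So there is a $\theta$ with
$$\mu_2=0,\qquad\mu_1\ge u/4,\qquad\mathbb P_\theta(E_1)\ge0.4.$$
For this $\theta$, we have $T=T_1$ and $T_2-T\ge T_0u/2$.

*The cost of $E_1$.* Let $n=\lfloor TL+10^{-5}T_0uL\rfloor$. Then $n\ge\max\{n_0,\kappa\}$ and $\ell_n\lesssim\log(dL)$. Let $w_j$ count the free rounds among the first $n$ that are spent on the block other than $j$. By Hoeffding's inequality, with probability at least $1-2e^{-\ell_n}$, both block traces of $A_n+\Sigma$ satisfy $v_j\le2n/3+\sqrt{n\ell_n}+1-w_j$.

Combine this with (4) and Lemma 8. Outside an event of probability $4e^{-\ell_n}$, the event $\tau\le n$ implies that, for some $j$,
$$n\ge T_jL+\tfrac32w_j-O\big(T_0\sqrt{dL\log(dL)}\big). \tag{5}$$
The error term is $O\big((d\log^3(dL)/L)^{1/6}\big)\,T_0uL$. It is an arbitrarily small multiple of $T_0uL$ when the constant $C$ of the theorem is large. On $E_1$, for both values of $j$,
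$$T_jL+\tfrac32w_j\ge TL+\min\{3n_0/16,\ T_0uL/2\}\ge TL+10^{-4}T_0uL,$$
which contradicts (5). Hence $\mathbb P_\theta(\tau>n)\ge1/3$.

By Theorem 1, $\tau\ge n_1:=TL-O(T_0\sqrt{dL\log(dL)})$ with probability at least $1-L^{-3}$. We conclude that
$$\mathbb E_\theta[\tau]\ge(1-L^{-3})n_1+(n-n_1)/3\ge TL+c_0TuL .$$
Since $uL=d^{1/3}L^{2/3}$, this is the claim. ∎

### F. Proof of Theorem 3

We use the hardness of approximating set cover [23], [24], stated for hitting sets. Fix any constant $G>1$. Given nonempty sets $F_1,\dots,F_J\subseteq\{1,\dots,d\}$ and an integer $1\le k\le d$, it is NP-hard to distinguish the following cases.

- **Yes:** some set of size at most $k$ meets every $F_j$.
- **No:** no set of size at most $Gk$ meets every $F_j$.

Assume without loss of generality that $c\ge1$. Choose an integer $\beta\ge2$ such that $g=1+1/\beta$ satisfies $cg^5<4$, and take $G=2\beta^2$. Let $\varepsilon=1$, $\theta=0$ and $Z=d+\beta k+1$. The contexts are as follows, with arms repeated to reach $K=2d$.

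| Features | Probability |
|---|---|
| $\{e_i\}$, for each $i\le d$ | $1/Z$ |
| $\{0,e_1,\dots,e_d\}$ | $\beta k/Z$ |
| $\{\pm e_i:i\in F_j\}$, for each $j\le J$ | $1/(JZ)$ |

Every design matrix has the form $\operatorname{diag}(1+y_i)/Z$, with $y_i\ge0$ and $\sum_iy_i\le\beta k+1$. Hence $\kappa\le Z$ and $T\le8Z$. Moreover,
$$T=2\inf_\alpha\max_x\min_a\max_b\|\gamma^x_{a,b}\|^2_{A(\alpha)^{-1}} .$$

In the Yes case, spread the context $\{0,e_1,\dots,e_d\}$ evenly over a hitting set of size at most $k$. Then $y_i\ge\beta$ on that set. In this context, the arm $0$ is within squared distance $Z$ of every arm. In the context of $F_j$, take $e_i$ with $i$ in the hitting set. Its squared distance to every arm is at most
$$Z\max\Big\{\frac4{1+\beta},\ 1+\frac1{1+\beta}\Big\}\le gZ.$$
Thus $T\le T_{\rm yes}:=2gZ$.

In the No case, fix any allocation. The set $\{i:y_i>1/\beta\}$ has size at most $\beta(\beta k+1)\le Gk$, so it misses some $F_j$. In the context of that set, every arm is at squared distance at least $4Z/g$ from its opposite. Thus
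$$T\ge8Z/g=4T_{\rm yes}/g^2>cg^3T_{\rm yes}.$$
This proves the hardness of approximating $T^\star$.

Now take an algorithm as in the theorem. Let $L$ be a sufficiently large polynomial in $\sigma$, and put $t=cg^2T_{\rm yes}L$. In the Yes case, $\mathbb E_0[\tau]\le cgT_{\rm yes}L$, so Markov's inequality gives $\mathbb P_0(\tau\le t)\ge1/(\beta+1)$. In the No case, $TL>gt$, so Theorem 1 gives $\mathbb P_0(\tau\le t)\le L^{-3}$.

The first $t$ rounds can be simulated in randomized polynomial time with negligible total variation error. Indeed, all rewards are standard Gaussians, and only polynomially many digits are read. A constant number of independent simulations distinguishes the two cases with probability at least $2/3$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

### G. Proof of Theorem 4

The algorithm is PAC by Lemma 3. For the analysis, imagine that all epochs are run, even after stopping. Set $H_n=d(T+d\kappa)\ell_n$. Since $s_n^2\lesssim d\ell_n$,
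$$Q_n:=\tfrac12cT(\rho_n+s_n)^2\le cTL+O\big(\sqrt{H_nTL}+H_n\big). \tag{6}$$

*Step 1: the good event.* Let $\mathcal G_n$ be the event that the following hold in epoch $n$.

- (a) Every estimator computed is within $s_n$ of $\theta$, in the norm of its own batch.
- (b) Either $A$ is singular, or $n/\hat\kappa\le2n/\kappa+\ell_n$.
- (c) If $\omega_n\le1/6$, both conclusions of Lemma 6 hold for the exploration batch.
- (d) Every call $\mathrm{Track}(M,m)$ returns a covariate matrix at least $mM+A$.

By Lemmas 2 and 6, (a) and (c) fail with probability at most $3e^{-\ell_n}$ and $4e^{-\ell_n}$, respectively.

For (b), take $\phi^\circ$ in the closure of the feature set with $\|\phi^\circ\|^2_{\Sigma^{-1}}=\kappa$, and let $v=\Sigma^{-1}\phi^\circ/\kappa$. The variables $(v^\top\phi_t)^2$ are independent, lie in $[0,1]$, and have mean $1/\kappa$. Therefore $\mathbb E\exp(\|v\|_A^2)\le e^{2n/\kappa}$. By Cauchy–Schwarz, $1=(v^\top\phi^\circ)^2\le\|v\|_A^2\,\hat\kappa/n$. So (b) fails with probability at most $e^{-\ell_n}$.

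Suppose that (b) and (c) hold and that $\zeta\le1/10$. Then $\ell_n\le n/(2\hat\kappa)$, so (b) gives $\kappa\le4\hat\kappa$, and hence $3\omega_n\le\zeta$. In particular, $\omega_n\le1/6$. By (c) and Lemma 7,
$$(1-\zeta)h\le\hat h_n\le(1+\zeta)h,\qquad\sup_{M\in\mathcal M_n}R(\theta,M)^2\ge\frac{2(1-\zeta)}T. \tag{7}$$
Lemma 5 thus applies to both calls of Track. Altogether, $\mathbb P_\theta(\mathcal G_n^c)\le10e^{-\ell_n}\le2(nL)^{-3}$.

*Step 2: on $\mathcal G_n$, a certification batch is short and succeeds.* Suppose that the epoch reaches the budget step. Then $R(\hat\theta_1,B_1)\ge20s_n/\eta$, and so $R(\theta,B_1)\ge10s_n/\eta$. Lemma 1, applied in both directions, gives for every $M$
$$R(\hat\theta_1,M)\ge(1-\eta)R(\theta,M),\qquad R(\theta,M)\ge(1-\eta)R(\hat\theta_1,M). \tag{8}$$
By (7), (8) and the planner guarantee, $R(\hat\theta_1,M_1)^2\ge2(1-\eta)^4/(cT)$. Consequently,
$$(1-6\eta)m\le(1-\eta)^6m\le Q_n. \tag{9}$$

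If the certification batch is run, then $\zeta m\le\eta m\le n$. Its length is at most $m+6n\le Q_n+12n$. Moreover, (a), (d) and (8) give
$$R(\hat\theta_2,B_2)\ge\sqrt m\,R(\theta,M_1)-s_n\ge\sqrt m\,(1-\eta)R(\hat\theta_1,M_1)-s_n=\rho_n.$$
The algorithm therefore stops.

*Step 3: on $\mathcal G_n$, a long epoch reaches certification.* Suppose that, for a large universal constant $C_1$,
$$n\ge C_1\Big(\nu H_n+H_n^{1/3}(TL)^{2/3}\Big). \tag{10}$$
Then $\omega_n\le1/6$, so $A\succeq n\Sigma/2$. It follows that $\hat\kappa\le2\kappa$ and $\zeta^2\le72H_n/n\le1/100$.

Since $A(\alpha)\preceq\nu\Sigma$ for every $\alpha$, we have $R(\theta,A)^2\ge n/(\nu T)\ge(21s_n)^2$. Hence $R(\hat\theta_0,A)\ge20s_n$. By Lemma 1, $R(\hat\theta_0,\cdot)$ and $R(\theta,\cdot)$ are within a factor of two of each other. The planner guarantee and (7) then give $R(\theta,M_0)^2\ge1/(40T)$. By (a) and (d),
$$R(\hat\theta_1,B_1)\ge\sqrt{n/(40T)}-s_n\gtrsim\sqrt{n/T}.$$
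Thus $\eta\lesssim\sqrt{H_n/n}$, and in particular $\eta\le1/10$. Finally, (6), (9) and (10) give
$$\eta m\lesssim\sqrt{H_n/n}\,(TL+H_n)\lesssim C_1^{-3/2}n.$$
For large $C_1$, we have $\eta m\le n$, so the epoch is not abandoned.

*Step 4: summing over epochs.* Let $n^\star$ be the first power of two above $C_2\big(\nu H+H^{1/3}(TL)^{2/3}\big)$. Since $\nu\le2d\le2\kappa$, we have $H_{n^\star}\lesssim H\log C_2$. For a large universal $C_2$, (10) therefore holds at $n^\star$. It holds at all later epochs because $\ell_{2n}\le2\ell_n$.

The first two batches of epoch $n$ take at most $4n$ rounds. On every sample path, a certification batch has $m\le n/\eta\le n^{3/2}$. So the whole epoch always takes $O(n^{3/2})$ rounds.

By Step 2, at most one certification batch is run in a good epoch before the algorithm stops. By Step 3, an epoch $2n>n^\star$ is reached only if $\mathcal G_n$ fails. Hence
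$$\tau\le Q_{n^\star}+20n^\star+C\sum_{n=2,4,8,\dots}n^{3/2}\,\mathbf 1_{\mathcal G_n^c}.$$
The last sum has expectation $O(1)$, and it vanishes with probability at least $1-L^{-3}$. Both sample complexity bounds now follow from (6) and the inequality $\sqrt{HTL}\le H+H^{1/3}(TL)^{2/3}$.

*Step 5: computation.* Lemma 4 supplies the planners. On a finite model, the remaining operations are linear algebra, a scan over contexts and pairs of arms, and matrix exponentials.

Polynomially many digits suffice. Rounding the rewards of a batch of length $N$ to within $N^{-1/2}$ changes $\|\hat\theta-\theta\|_B$ by at most one, which the first term of $s_n$ allows for. The exponent defining $W_t$ has norm at most $t$, and the tracking rule tolerates a relative error $\zeta/2$. The thresholds and batch parameters may be rounded upward to nearby rationals, which affects only $C$. ∎

### H. Proof of Theorem 5

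The algorithm is PAC by Lemma 3. Define $H_n$ and $Q_n$ as in (6), with $c=1$. Suppose that
$$\omega_n\le1/6\qquad\text{and}\qquad(1-3\omega_n)n\ge Q_n. \tag{11}$$
By Lemmas 1, 2 and 6, with probability at least $1-3e^{-\ell_n}$, the estimator $\hat\theta$ of the first $n$ rounds satisfies
$$R(\hat\theta,A_n)\ge\sqrt{2(1-3\omega_n)n/T}-s_n\ge\rho_n.$$
Thus (11) implies $\mathbb P_\theta(\tau>n)\le(nL)^{-3}$.

Let $E=\sqrt{HTL}+H$ and $n_1=\lceil TL+C_3E\rceil$, with $C_3$ large. Then $H_{n_1}\lesssim H\log C_3$, and therefore
$$\omega_{n_1}^2\lesssim\frac{\log C_3}{C_3},\qquad\omega_{n_1}n_1\lesssim E\sqrt{C_3\log C_3},\qquad Q_{n_1}-TL\lesssim E\log C_3 .$$
So (11) holds at $n_1$ for a large universal $C_3$. It holds for all larger $n$, because $\omega_n$ and $Q_n/n$ decrease. This proves the bound in probability. Summing the tail probabilities gives $\mathbb E_\theta[\tau]\le n_1+O(1)$. ∎

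## VII. Conclusions

The limit $T^\star\log(1/\delta)$ for BPI in contextual linear bandits is attainable with an explicit remainder, without knowing the context distribution or counting contexts. In active learning, the main term of that remainder is optimal in the worst case up to a logarithmic factor. Polynomial time costs exactly a factor of four unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Several questions remain. We do not claim that the term $\nu H$, or the power of $d$ multiplying $\kappa$, is optimal. Our sampling rule uses $\delta$, unlike that of [1]. Finally, the hardness reduction uses a growing number of arms, so the best polynomial-time constant for a fixed $K\ge3$ is open.

## References

[1] F. Vannella, A. Proutiere, Y. Jedra, J. Jeong. Learning optimal antenna tilt control policies: a contextual linear bandit approach. arXiv:2201.02169, 2022.

[2] A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.

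[3] Y. Jedra, A. Proutiere. Optimal best-arm identification in linear bandits. NeurIPS, 2020.

[4] H. Shen, L. J. Hong, X. Zhang. Ranking and selection with covariates for personalized decision making. INFORMS Journal on Computing, 2021.

[5] A. Zanette, K. Dong, J. Lee, E. Brunskill. Design of experiments for stochastic contextual linear bandits. NeurIPS, 2021.

[6] Z. Li, L. Ratliff, H. Nassif, K. Jamieson, L. Jain. Instance-optimal PAC algorithms for contextual bandits. NeurIPS, 2022.

[7] E. Brunskill, I. Karmarkar, Z. Li. Active learning for stochastic contextual linear bandits. arXiv:2605.24803, 2026.

[8] A. Wagenmaker, K. Jamieson. Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. arXiv:2207.02575, 2022.

[9] R. Degenne, W. M. Koolen. Pure exploration with multiple correct answers. NeurIPS, 2019.

[10] A. Garivier, E. Kaufmann. Non-asymptotic sequential tests for overlapping hypotheses and application to near optimal arm identification in bandit models. arXiv:1905.03495, 2019.

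[11] M. Jourdan, R. Degenne. Choosing answers in ε-best-answer identification for linear bandits. ICML, 2022.

[12] R. Poiani, M. Bernasconi, A. Celli. Pure exploration with infinite answers. arXiv:2505.22473, 2025.

[13] R. Degenne, G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.

[14] R. Poiani, M. Bernasconi, A. Celli. Non-asymptotic analysis of (Sticky) Track-and-Stop. arXiv:2505.22475, 2025.

[15] A. Al Marjani, A. Proutiere. Adaptive sampling for best policy identification in Markov decision processes. arXiv:2009.13405, 2020.

[16] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[17] N. Devanur, K. Jain, B. Sivan, C. Wilkens. Near optimal online algorithms and fast approximation algorithms for resource allocation problems. ACM EC, 2011.

[18] S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. STOC, 2007.

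[19] A. Wyner. The common information of two dependent random variables. IEEE Transactions on Information Theory, 1975.

[20] T. Jin, Y. Yang, J. Tang, X. Xiao, P. Xu. Optimal batched best arm identification. NeurIPS, 2024.

[21] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canadian Journal of Mathematics, 1960.

[22] L. Khachiyan. Rounding of polytopes in the real number model of computation. Mathematics of Operations Research, 1996.

[23] M. Bellare, S. Goldwasser, C. Lund, A. Russell. Efficient probabilistically checkable proofs and applications to approximation. STOC, 1993.

[24] I. Dinur, D. Steurer. Analytical approach to parallel repetition. STOC, 2014.
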